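# Detecting Low Pass Graph Signals without Estimating the Perron Vector: Sublinear Sampling Complexity and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind detectors for first order low pass graph signals estimate the leading eigenvector of the signal covariance and check whether its entries have one sign. We ask whether this sign pattern can be tested from too few samples to estimate the eigenvector. For Gaussian signals on an unknown weighted graph with $N$ nodes, the answer depends on what is known about the filter. For an ideal filter in white noise, with gain known within a factor of two, the minimax sampling complexity is $\Theta(N/\log^3N)$. If the stopband is arbitrary but lies below a known level, the complexity remains $o(N)$, and it is $\Theta(N/\log N)$ for sharp filters. If only the ratio of stopband to passband is known, it is $\Theta(N)$. The sublinear detectors use matrix-vector products and no eigendecomposition.

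## I. Introduction

Many methods in graph signal processing presuppose that the data were produced by a low pass graph filter. The graph is often unknown, so one would like to validate this premise from the signals alone.

Zhang, He and Wai [1], extending [2], formulated this blind detection problem. When the cutoff is at the lowest graph frequency, their criterion applies to every connected graph. By the Perron–Frobenius theorem, the filter is low pass exactly when the leading eigenvector of the covariance has one sign. Their detector applies this criterion to sample eigenvectors. Its guarantee needs more than $N^2$ samples, in order, when the trace of the covariance is of order $N$. Standard covariance concentration brings a plug-in detector down to order $N$. Below that order, the leading sample eigenvector can be asymptotically orthogonal to the true one.

Detection, however, asks for a single bit. *Can the Perron–Frobenius pattern be tested while the eigenvector itself cannot be seen?* We show that it can, and determine how many samples are saved. Our contributions are:

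- For an ideal filter in white noise, $\Theta(N/\log^3N)$ samples are necessary and sufficient.
- For every filter that meets a known passband and stopband specification, $o(N)$ samples suffice. For sharp filters the exact order is $N/\log N$. Thus an unknown stopband of any fixed small height costs a factor of $\log^2N$.
- Without knowledge of the signal level, $\Theta(N)$ samples are necessary and sufficient.

The graph signal methods closest to ours [1]–[4] all rest on estimated eigenvectors. Non-negative PCA [5] assumes positivity and uses it for estimation. Functionals of the covariance *spectrum* can be estimated from $o(N)$ samples [6], but they say nothing about signs of eigenvectors.

Positivity of a directly observed Gaussian *mean* was studied in [7], [8], where rates are found up to logarithmic factors by moment matching. Our lower bound for ideal filters follows that method. We also borrow approximation ideas from the estimation of nonsmooth functionals [9]–[11], and the cancellation of Gaussian noise by imaginary noise from [12]. The main new ingredients are a one-sided test function that attains the exponent three, and a lower bound that hides part of the Perron vector in the stopband.

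Sec. II states the problem. Sec. III develops the detectors, Sec. IV gives their sampling complexity, and Sec. V gives an application. Proofs are in the appendix.

*Notation.* Let $\ell=\log N$, $\jmath=\sqrt{-1}$ and $z_\pm=\max\{\pm z,0\}$. For $x\in\mathbb R^N$, put $\langle x\rangle=N^{-1}\sum_ix_i$ and $\|x\|_N^2=\langle x^2\rangle$. Functions act entrywise on vectors. The symbol $\tilde O$ hides powers of $\ell$. All statements are for sufficiently large $N$.

## II. Problem Statement

Consider a connected undirected graph on $N$ nodes with nonnegative weights and no loops. The graph shift operator $S$ is its adjacency matrix, normalized adjacency matrix or normalized Laplacian. The unit eigenvector $v_1$ of the lowest graph frequency is positive and unknown. (We exclude the combinatorial Laplacian, for which $v_1$ is known.) We observe

$$y_m=h(S)x_m+w_m,\qquad m=1,\dots,M,$$

where $h$ is an unknown polynomial and $x_m\sim\mathcal N(0,I)$, $w_m\sim\mathcal N(0,\sigma^2I)$ are independent. This is the model of [1] with Gaussian inputs and no random delay. The filter is *1-low pass* if $|h|$ is strictly larger at the lowest graph frequency than at all others.

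Let $\beta_1\ge\dots\ge\beta_N$ be the eigenvalues of the covariance $C_y=h(S)^2+\sigma^2I\neq0$. Fix $\rho,\epsilon\in(0,1)$.

**Definition 1.** The classes $\mathcal C_{\sf flat}\subset\mathcal C_{\sf mask}\subset\mathcal C_{\sf free}$ are given by:

- $\mathcal C_{\sf free}$: $\beta_2\le\rho\beta_1$.
- $\mathcal C_{\sf mask}$: $1\le\beta_1\le2$ and $\beta_2\le\rho$.
- $\mathcal C_{\sf flat}$: as in $\mathcal C_{\sf mask}$, with $\beta_2=\dots=\beta_N$.

The last class describes an ideal filter observed in white noise. In each class the leading unit eigenvector $u$ of $C_y$ is unique up to sign, and we choose it with $\mathbf 1^\top u\ge0$.

Let $\mathcal T_0$ be the hypothesis that the filter is 1-low pass, so that $u=v_1$. Under the alternative $\mathcal T_1$ we have $u\perp v_1$, so the score ${\sf Pos}(u)=\min\{\|u_+\|_1,\|u_-\|_1\}$ of [1] is positive. We assume:

**H1.** Under $\mathcal T_0$, $\|u\|_1\ge\epsilon\sqrt N$. Under $\mathcal T_1$, ${\sf Pos}(u)\ge\epsilon\sqrt N$.

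The second condition is the scaling considered in [1]. The first excludes localized Perron vectors. For the normalized operators it reads $\langle\sqrt d\rangle^2\ge\epsilon^2\langle d\rangle$, where $d$ is the degree vector, so it allows heavy-tailed degrees.

**Problem 1.** For each class $\mathcal C$, find the least number of samples $M^\star(\mathcal C)$ for which some detector errs with probability at most $1/4$ on every instance in $\mathcal C$ satisfying H1.

## III. Detecting Low Pass Graph Signals from Few Samples

Put $\tilde u=\sqrt Nu$ and $a=\langle\tilde u\rangle\in[0,1]$. Under $\mathcal T_0$ we have $\tilde u>0$ and $a\ge\epsilon$. Under $\mathcal T_1$ we have $\langle\tilde u_-\rangle\ge\epsilon$. For an integer $t\ge1$,

$$m:=C_y^t\mathbf 1=\beta_1^ta\,\tilde u+r,\qquad\|r\|_N\le\beta_2^t. \tag{1}$$

When $M=o(N)$, the sample version of each entry of $m$ can have diverging variance. We will instead estimate averages $\langle g(m)\rangle$.

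Split the samples into $2t$ batches of size $M_0=\lfloor M/2t\rfloor$, with sample covariances $\hat C_1,\dots,\hat C_{2t}$. Define

$$b=\hat C_t\cdots\hat C_1\mathbf 1,\qquad b'=\hat C_{2t}\cdots\hat C_{t+1}\mathbf 1,\qquad\hat m=\frac{b+b'}2+\jmath\,{\rm clip}\Big(\frac{b-b'}2\Big). \tag{2}$$

Here clip truncates to $[-\sqrt{V\ell},\sqrt{V\ell}]$, and $V=(4+4N/M_0)^t$. The imaginary part imitates the noise in the real part, and their effects on an analytic function cancel in expectation.

We say that $g$ has *bandwidth* $\Omega$ if $g(z)=\int_{[-\Omega,\Omega]}e^{\jmath\omega z}\,d\hat g(\omega)$. The total variation of the measure $\hat g$ is the *mass* of $g$.

**Proposition 1.** *Fix $t$. Let $\|C_y\|\le2$ and $M\ge N/\ell^3$. Suppose that $g$ has mass at most $N^{1/10}$ and bandwidth $\Omega$ with $\Omega^2V\le\ell/100$. Then*

$$\mathbb E|\langle g(\hat m)\rangle-\langle g(m)\rangle|+\mathbb E|\langle b\rangle-\langle m\rangle|=O(N^{-1/4}).$$

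The proof is in Appendix B. A smaller bandwidth permits fewer samples, so we seek a function of small bandwidth that reacts to negative entries.

**Case of a flat stopband.** Take $t=1$. Then $m-\beta_2\mathbf 1=(\beta_1-\beta_2)a\tilde u$ is *exactly* nonnegative under $\mathcal T_0$. The test function may therefore be very large on the negative axis. Let $T_n$ be the Chebyshev polynomial of degree $n=\lfloor\ell/14\rfloor$, and set

$$g_1(z)=T_n\big(1-\psi(\kappa z/n^2)\big),\qquad\psi(z)=\frac{1-\cos z}z=\int_0^1\sin(\omega z)\,d\omega, \tag{3}$$

where $\kappa=12/(\delta\epsilon)$ and $\delta=(1-\rho)\epsilon^2/3$. This function stays in $[-1,1]$ on the whole positive axis and has slope $-\kappa/2$ at the origin. Yet its bandwidth is only $\kappa/n$.

**Case of an arbitrary stopband.** Now $r$ in (1) may create negative entries under $\mathcal T_0$, so we measure their total size. Let $t$ be the least integer with $\rho^t\le\epsilon^2/8$, and approximate $|z|$ by

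$$g_2(z)=\frac2\pi\int_{1/\Omega}^{\Omega}\frac{1-\cos\omega z}{\omega^2}\,d\omega,\qquad\Omega=\frac{8\cdot4^t}{\epsilon^2}. \tag{4}$$

**Algorithm 1.**

1. Compute $b$ and $\hat m$ by (2), with $t$ chosen for the class as above.
2. For $\mathcal C_{\sf flat}$, let $\hat\beta=\operatorname{tr}(\hat C_1)/N$. Output $\mathcal T_0$ if $\langle b\rangle-\hat\beta\ge2\delta$ and $\operatorname{Re}\langle g_1(\hat m-\hat\beta\mathbf 1)\rangle\le2$.
3. For $\mathcal C_{\sf mask}$, output $\mathcal T_0$ if $\langle b\rangle\ge3\epsilon^2/4$ and $\operatorname{Re}\langle g_2(\hat m)\rangle-\langle b\rangle\le\epsilon^2/2$.
4. Otherwise output $\mathcal T_1$.

The cost is $O(MN)$ operations and $N$ evaluations of a scalar function.

## IV. Finite-Sample Performance Analysis

Below, $\epsilon_0>0$ is an absolute constant, and $c,c'>0$ depend only on $\rho$ and $\epsilon$. The upper bounds hold for all $\epsilon$. The lower bounds hold for $\epsilon\le\epsilon_0$ and apply to all detectors, regardless of running time.

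**Theorem 1.** *For every $\rho\in(0,1)$,*

$$c\,\frac N{\log^3N}\le M^\star(\mathcal C_{\sf flat})\le c'\frac N{\log^3N}.$$

**Theorem 2.** *For every $\rho\in(0,1)$, with $t$ the least integer such that $\rho^t\le\epsilon^2/8$,*

$$c\,\frac N{\log N}\le M^\star(\mathcal C_{\sf mask})\le c'\frac N{(\log N)^{1/t}}.$$

*In particular, $M^\star(\mathcal C_{\sf mask})=\Theta(N/\log N)$ whenever $\rho\le\epsilon^2/8$.*

Algorithm 1 attains both upper bounds with error probability $O(N^{-1/4})$. The proofs are in Appendices C and D.

**Theorem 3.** *For every $\rho\in(0,1)$, $\;cN\le M^\star(\mathcal C_{\sf free})\le c'N$.*

Theorem 3 follows from standard arguments, given in Appendix E. It shows that the knowledge of the signal level in Theorem 2 cannot be dropped.

The lower bound in Theorem 2 is the most delicate step, because the null eigenvector must be exactly positive. We take its entries to be roughly $\xi_i+\delta'\xi_i^2$ for a small constant $\delta'$. This is positive even when $\xi_i$ is very negative. The variables $\xi_i$ can then have two-sided tails, which lets us match of order $\ell$ moments within a range $O(\ell)$. The quadratic term has the larger range $O(\ell^2)$ and must be concealed. We route it through the stopband so that it first appears in $C_y^3\mathbf 1$. Lemma 3 shows that no detector has better access to it.

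**Remark 1.** In $\mathcal C_{\sf flat}$ with fixed $\beta_2>0$, let $\hat u$ be the leading eigenvector of the sample covariance $\hat C$. Since $\hat C$ has rank at most $M$,

$$(u^\top\hat u)^2\le M\,\frac{u^\top\hat Cu}{\operatorname{tr}\hat C}=O_P(M/N).$$

Algorithm 1 therefore succeeds while $\hat u$ is asymptotically orthogonal to $u$.

## V. Application Example

One application in [1] is the detection of antagonistic ties. Suppose that a network consists of two camps, with friendly ties inside each camp and hostile ties between them. Its signed adjacency matrix is $DAD$, where $A$ is unsigned and $D$ is diagonal with entries $\pm1$. If $h$ is 1-low pass for $A$, then signals filtered by $h(DAD)$ have leading covariance eigenvector $u=Dv_1$.

Consider testing $D=I$ against the alternative that the entries of $v_1$ sum to at least $\epsilon\sqrt N$ on each camp. Our upper bounds use only Definition 1, H1 and the positivity of $u$ under the null, so they apply unchanged. The lower bound of Theorem 1 also applies: in its proof, realize the alternative by applying Lemma 1 to $|u|$. For ideal filters, detecting two hostile camps thus takes $\Theta(N/\log^3N)$ samples.

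## VI. Conclusions

The Perron–Frobenius pattern of low pass signals can be detected with a vanishing number of samples per node. The exact orders are $N/\log^3N$ for ideal filters, $N/\log N$ for sharp filters of known level, and $N$ when the level is unknown.

The results are asymptotic, and the constants have not been optimized. The lower bounds use dense weighted graphs. The exact logarithmic exponent for $\rho>\epsilon^2/8$ in Theorem 2 remains open, as do extensions to random delays and non-Gaussian inputs.

## Appendix

### A. Useful Lemmas

We use the following standard facts [13], [14].

- A $\lambda$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $\lambda^2$ and satisfies $\log\mathbb Ee^{\pm(f-\mathbb Ef)}\le\lambda^2/2$.
- The singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie within $2\sqrt l$ of $\sqrt k$ with probability at least $1-2e^{-l/2}$.

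Let $\varphi$ denote the standard Gaussian density in any dimension. For a signed measure $\Delta$, Cauchy–Schwarz and direct integration give

$$\|\varphi*\Delta\|_1^2\le\int\frac{(\varphi*\Delta)^2}\varphi=\iint e^{x^\top x'}d\Delta(x)\,d\Delta(x')=\sum_{k\ge0}\frac1{k!}\Big\|\int x^{\otimes k}d\Delta\Big\|^2. \tag{5}$$

The next three lemmas are proved in Appendices F–H.

**Lemma 1.** *Let $q_1,\dots,q_d\in\mathbb R^N$, $d\le4$, be orthonormal, with $\|q_k\|_\infty\le N^{-0.49}$ and $\min_iq_{1,i}\ge N^{-0.51}$. For each choice of shift operator there is a graph for which $v_1=q_1$ and every $q_k$ is an eigenvector with a simple eigenvalue.*

**Lemma 2.** *There are absolute constants $c_0,c_1>0$ such that, for all $n\ge4$ and $B\in[1,\infty]$, there are probability laws $\mu_0,\mu_1$ on $\mathbb R$ with these properties:*

1. *Their moments agree up to order $n$, and their twelfth moments are at most $c_1$.*
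2. *$\mu_0$ gives no mass to $(-B,1)$, while $\mu_1$ gives mass at least $c_0$ to each of $-1$ and $3$.*
3. *Both are supported in $\{-1\}\cup[1,56n^2]$ if $B=\infty$, and in $[-113Bn,113Bn]$ otherwise.*

**Lemma 3.** *Let $s^2=M/N\in[\ell^{-2},\ell^{-1}]$. Let $F$ have $N-1$ independent centered rows $f_i\in\mathbb R^3$, with coordinates indexed by $0,1,2$. Assume that they have a common covariance $\Gamma$ with $\Gamma_{02}=0$, and that $\mathbb E\|f_i\|^6\le\kappa_0$ and $\|f_i\|\le\ell^3$. Let*

$$Y=FZ^\top/\sqrt N+W,$$

*where $Z=(z_0,z_1,z_2)\in\mathbb R^{M\times3}$ and $W$ are standard Gaussian, and $F,Z,W$ are independent.*

*There is an event $\mathcal E$, determined by $(Z,Y)$ and of probability $1-O(N^{-2})$, on which $\|Z^\top Z-MI\|\le N^{0.6}$. Moreover, the sub-probability measure $\pi=\Pr(Z\in\cdot\,,\ \mathcal E\mid Y,z_0)$ almost surely satisfies*

$$(\pi\otimes\pi)\big(|z_2^\top z_2'|>\kappa_1Ns^6\big)\le e^{-\sqrt N},$$

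*where $\kappa_1$ depends only on $\kappa_0$.*

### B. Proof of Proposition 1

*1) Gaussian coupling.* Let $\hat I$ be the sample covariance of $M_0$ standard Gaussian vectors, and let $e$ be a unit vector. Conditioning on their components along $e$ gives

$$\hat Ie=\frac{\chi^2}{M_0}e+\frac\chi{M_0}(I-ee^\top)\gamma,$$

with independent $\chi^2\sim\chi^2_{M_0}$ and $\gamma\sim\mathcal N(0,I)$. Hence

$$\mathbb E\|\hat Ie-e-\gamma/\sqrt{M_0}\|^2=O(1/M_0+N/M_0^2)=\tilde O(1/N).$$

Each batch covariance has the form $C_y^{1/2}\hat IC_y^{1/2}$. With $\nu^2=N/M_0$, the iterates $b_k=\hat C_k\cdots\hat C_1\mathbf 1$ therefore satisfy

$$b_{k+1}=C_yb_k+\nu\|C_y^{1/2}b_k\|_N\,C_y^{1/2}\gamma_k+e_k, \tag{6}$$

where $\gamma_k\sim\mathcal N(0,I)$ is independent of the past and $\mathbb E\|e_k\|_N^2=\tilde O(1/N)\,\mathbb E\|b_k\|_N^2$.

We claim that, for $k\le t$,

$$b_k=C_y^k\mathbf 1+\zeta_k+r_k,\qquad\zeta_k\sim\mathcal N(0,\Sigma_k),\qquad\mathbb E\|r_k\|_N^2=\tilde O(1/N),$$

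with $4^k+\|\Sigma_k\|\le(4+4\nu^2)^k$. This holds for $k=0$.

For the inductive step, let $\tau_k=\mathbb E\|C_y^{1/2}(C_y^k\mathbf 1+\zeta_k)\|_N$. Then $\tau_k^2\le2(4^k+\|\Sigma_k\|)$, and the norm inside the expectation has variance at most $2\|\Sigma_k\|/N$. Replacing $\|C_y^{1/2}b_k\|_N$ by $\tau_k$ in (6) thus creates an error of mean square $\tilde O(1/N)$ in $\|\cdot\|_N$. Take $\zeta_{k+1}=C_y\zeta_k+\nu\tau_kC_y^{1/2}\gamma_k$. Then $\|\Sigma_{k+1}\|\le4\|\Sigma_k\|+4\nu^2(4^k+\|\Sigma_k\|)$, which proves the claim.

In particular, $\mathbb E|\langle b\rangle-\langle m\rangle|=\tilde O(N^{-1/2})$.

*2) Noise cancellation.* Apply the claim to $b$ and $b'$. Up to an error of mean square $\tilde O(1/N)$ in $\|\cdot\|_N$, the vector $\hat m$ equals $m+\zeta+\jmath\,{\rm clip}(\zeta')$. Here $\zeta,\zeta'$ are independent $\mathcal N(0,\Sigma_t/2)$ vectors, and $\|\Sigma_t\|\le V$.

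On the strip $|\operatorname{Im}z|\le\sqrt{V\ell}$ we have $|g|\le N^{1/5}$ and $|g'|\le\Omega N^{1/5}$. The coupling error therefore changes $\langle g(\hat m)\rangle$ by $\tilde O(N^{-3/10})$ in mean. The Gaussian variance bound also shows that $\langle g(m+\zeta+\jmath\,{\rm clip}(\zeta'))\rangle$ has standard deviation $\tilde O(N^{-3/10})$.

Since $\zeta_i$ and $\zeta_i'$ have equal variances, $\mathbb Ee^{\jmath\omega(\zeta_i+\jmath\zeta_i')}=1$. Thus $\mathbb Eg(m_i+\zeta_i+\jmath\zeta_i')=g(m_i)$. This unclipped variable has second moment at most $2N^{1/5}e^{\Omega^2V}\le2N^{0.21}$, and clipping occurs with probability at most $2/N$. By Cauchy–Schwarz, clipping adds a bias of $O(N^{-1/3})$. ∎

### C. Proof of the Upper Bounds in Theorems 1 and 2

*1) Flat stopband.* The function $\psi$ has mass one and bandwidth one. The polynomial $T_n(1+y)=1+n^2y+\cdots$ has nonnegative coefficients. So $g_1$ has bandwidth $\kappa/n$ and mass at most $T_n(2)\le4^n\le N^{1/10}$. Proposition 1 applies once $V\le n^2\ell/(100\kappa^2)$, which holds for $M\ge c'N/\ell^3$.

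Real translations preserve mass and bandwidth. Also $\mathbb E|\hat\beta-\beta_2|=\tilde O(1/N)$. By the derivative bound on the strip, we may replace $\hat\beta$ by $\beta_2$. The two statistics of Algorithm 1 therefore estimate $\langle x\rangle$ and $\langle g_1(x)\rangle$, where $x=(\beta_1-\beta_2)a\tilde u$, with mean error $O(N^{-1/4})$.

Under $\mathcal T_0$, $\langle x\rangle=(\beta_1-\beta_2)a^2\ge3\delta$. Since $0\le\psi\le1$ on the positive axis, $\langle g_1(x)\rangle\le1$.

Under $\mathcal T_1$, the first test rejects with probability $1-O(N^{-1/4})$ if $\langle x\rangle<\delta$. Otherwise $(\beta_1-\beta_2)a\ge\delta$, so $\langle x_-\rangle\ge\delta\epsilon$. The function $\psi$ is odd, and $\psi(y)\ge y/3$ on $[0,1]$. Hence for all real $z$,

$$g_1(z)\ge-1+\frac\kappa3z_-\,1\{z_-\le n^2/\kappa\}\ge-1+\frac\kappa3\Big(z_--\frac{\kappa z^2}{n^2}\Big).$$

Since $\|x\|_N\le2$, we obtain $\langle g_1(x)\rangle\ge3-o(1)$. All thresholds are cleared by constant margins, and Markov's inequality finishes the proof.

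*2) Arbitrary stopband.* The function $g_2$ has constant mass and bandwidth. Proposition 1 therefore applies for $M\ge c'N/\ell^{1/t}$. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos\omega z)\,\omega^{-2}d\omega$ gives

$$0\le|z|-g_2(z)\le\frac{z^2+4}{\pi\Omega}.$$

Since $\|m\|_N\le2^t$, the quantity $J=\langle g_2(m)\rangle-\langle m\rangle$ lies between $2\langle m_-\rangle-\epsilon^2/8$ and $2\langle m_-\rangle$.

Under $\mathcal T_0$, we have $\langle m\rangle\ge\beta_1^ta^2\ge\epsilon^2$, and (1) gives $J\le2\rho^t\le\epsilon^2/4$.

Under $\mathcal T_1$, the first test handles the case $\langle m\rangle<\epsilon^2/2$. Otherwise $\beta_1^ta^2\ge\epsilon^2/4$, so $\beta_1^ta\ge\epsilon/2$. Then (1) gives $\langle m_-\rangle\ge\epsilon^2/2-\rho^t$, and $J\ge5\epsilon^2/8$. Again all margins are constant. ∎

### D. Proof of the Lower Bounds in Theorems 1 and 2

In this section let $n=\lceil8\ell\rceil$ and $s^2=M/N$. Let $\theta$ be a large constant depending on $\rho$. We will use

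$$\sum_{k>n/2}\frac{(n/20)^k}{k!}\le\sum_{k>n/2}(e/10)^k=O(N^{-4}). \tag{7}$$

*1) Random instances.* Under $\mathcal T_j$ draw $\xi\sim\mu_j$ from Lemma 2. For Theorem 1, take $B=\infty$ and the scalar $f=\sqrt\theta\,\xi$. For Theorem 2, take $B=\theta^3$ and

$$f=\big(\sqrt\theta(\xi+\gamma_1/4),\ \ \gamma_1+\gamma_2,\ \ \gamma_2+\gamma_3+p(\xi)\big). \tag{8}$$

The $\gamma_k$ are independent uniform signs, and $p(\xi)=c_2(\xi^2-p_1\xi-p_0)$ satisfies $\mathbb Ep(\xi)=\mathbb E\xi p(\xi)=0$. By Lemma 2, $\operatorname{Var}\xi$ is bounded below, so $p_0,p_1$ are bounded by an absolute constant. They are the same under both hypotheses. Choose the absolute constant $c_2>0$ so that $|p(-1)|,|p(3)|\le1/2$.

The matrix $\Sigma=\mathbb Eff^\top$ is also the same under both hypotheses. Let $\lambda\asymp\theta$ be its largest eigenvalue. Let $F$ have $N$ independent rows distributed as $f$, and set

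$$C_y=\sigma^2(I+FF^\top/N),\qquad\sigma^2=\frac3{2(1+\lambda)}.$$

*2) The instances are admissible with probability $1-o(1)$.* We treat (8). The scalar case is the same, with $U=\xi$ below and two atoms in place of sixteen.

We have $\Sigma_{00}\asymp\theta$, $\Sigma_{01}=\sqrt\theta/4$, $\Sigma_{02}=0$, $\Sigma_{11}=2$, $\Sigma_{12}=1$ and $\Sigma_{22}=O(1)$. By interlacing, the second eigenvalue is $O(1)$. The last two rows of the eigenvector equation show that the leading eigenvector $\alpha=(1,\alpha_1,\alpha_2)$ has positive entries, with $\alpha_1\asymp\theta^{-1/2}$ and $\alpha_2\asymp\theta^{-3/2}$. Thus

$$U:=\frac{\alpha^\top f}{\sqrt\theta}=(1+O(\theta^{-2}))\xi+\delta'\xi^2+\frac{\gamma_1}4+O(\theta^{-1}),\qquad\delta'\asymp\theta^{-2}.$$

All constants so far are absolute. For large $\theta$, we have $U\ge1/2$ when $\xi\ge1$ or $\xi\le-\theta^3$, and $U\le-1/2$ when $\xi=-1$. Also $\mathbb EU^2$ is bounded by an absolute constant.

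From now on constants may depend on $\theta$. With probability $1-o(1)$, $F^\top F/N=\Sigma+O(N^{-1/3})$. Then $\beta_1=3/2+o(1)$, and $\beta_2\le\rho$ if $\theta$ is large enough. The rows of $F$ have norm $O(\ell^2)$, so $u$ is proportional to $(U_i+o(1))_{i\le N}$, uniformly in $i$. For an absolute $\epsilon_0>0$, it follows with probability $1-o(1)$ that

- $\min_iu_i\ge\epsilon_0/\sqrt N$ under $\mathcal T_0$;
- ${\sf Pos}(u)\ge\epsilon_0\sqrt N$ under $\mathcal T_1$.

It remains to supply a graph. The signs $\gamma_k$ keep $\Sigma$ bounded away from singularity. So the three eigenvectors of $FF^\top$ with nonzero eigenvalues have entries $\tilde O(N^{-1/2})$. Under $\mathcal T_0$, apply Lemma 1 to them, with $q_1=u$.

Under $\mathcal T_1$, consider the sixteen values of $f$ with $\xi\in\{-1,3\}$. Their convex hull contains $(\pm\sqrt\theta,0,0)$, $(0,\pm\frac12,0)$ and $(0,0,\pm\frac12)$. Indeed, give $\gamma_1$ mean zero and adjust the means of $\xi,\gamma_2,\gamma_3$ in that order.

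Hence $-F^\top\mathbf 1/N$ is a nonnegative combination of these values with bounded coefficients. Each value occupies a positive fraction of the rows. Spreading each coefficient over those rows gives a vector $v$ with $1\le v_i=O(1)$ and $F^\top v=0$. Apply Lemma 1 to $q_1=v/\|v\|$ and the three eigenvectors.

In both cases, polynomial interpolation gives $h$ with $h(S)^2=\sigma^2FF^\top/N$.

The data matrix, divided by $\sigma$, has the law of $FZ^\top/\sqrt N+W$ with $Z,W$ standard Gaussian. It now suffices to show that its two mixture laws have $L^1$ distance $o(1)$.

*3) Theorem 1.* Let $M=\lfloor cN/\ell^3\rfloor$, and reveal the single column $z$ of $Z$. With probability $1-o(1)$, $\|z\|^2\le2M$. Given $z$, the rows are independent Gaussian mixtures. Their centers have squared norm at most $2s^2\theta(56n^2)^2$, which is at most $n/20$ for small $c$.

The first $n$ moments of the centers agree under the two hypotheses. By (5) and (7), the $L^1$ distance for one row is $O(N^{-2})$. Summing over the rows proves the bound.

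*4) Theorem 2.* Let $M=\lfloor cN/\ell\rfloor$. Change the law of the rows of $F$ from the null to the alternative one row at a time. We show that each change costs $O(N^{-2})$ in $L^1$.

Reveal $z_0$. Only coordinate $0$ of $f$ has a nonzero mean, so we can subtract its contribution from the other $N-1$ rows. Those rows then satisfy the assumptions of Lemma 3. Let $\mathcal E$ and $\pi$ be as in that lemma, and let $\Delta$ be the difference of the two laws of $f$. By (5), the cost of the change is at most

$$2\Pr(\mathcal E^c)+\mathbb E\Big[\iint\Phi(Z^\top Z'/N)\,d\pi(Z)\,d\pi(Z')\Big]^{1/2}, \tag{9}$$

where

$$\Phi(Q)=\iint e^{f^\top Qf'}d\Delta(f)\,d\Delta(f').$$

For $Z,Z'$ drawn from $\pi$, every entry of $Q=Z^\top Z'/N$ has modulus at most $2s^2$. Since $z_0=z_0'$, we also have $|Q_{02}|,|Q_{20}|\le N^{-0.4}$. The three coordinates of $f$ are $O(n)$, $O(1)$ and $O(n^2)$. If $|Q_{22}|\le\kappa_1s^6$, it follows that

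$$|f^\top Qf'|=O(s^2n^2+s^6n^4)+o(1)\le n/20$$

for small $c$.

The term $(f^\top Qf')^k$ has degree at most $2k$ in $\xi$, so it integrates to zero when $k\le n/2$. Thus $|\Phi(Q)|=O(N^{-4})$ by (7).

The remaining pairs have measure at most $e^{-\sqrt N}$ by Lemma 3, and on them $|\Phi(Q)|\le4e^{\ell^4}$. So (9) is $O(N^{-2})$. ∎

### E. Proof of Theorem 3

For $M\ge N$, the singular value bound gives $\|\hat C-C_y\|\le8\beta_1\sqrt{N/M}$ with probability $1-o(1)$. The Davis–Kahan theorem [15] gives, for a suitable sign,

$$\|\hat u-u\|\le2^{3/2}\|\hat C-C_y\|/(\beta_1-\beta_2).$$

Since ${\sf Pos}$ is $\sqrt N$-Lipschitz, thresholding ${\sf Pos}(\hat u)$ at $\epsilon\sqrt N/2$ succeeds for $M\ge c'N$.

The lower bound is the usual second moment argument for spiked models, as in [16]. Let $k=\lfloor N/2\rfloor$, let $\gamma$ be uniform on $\{\pm1\}^k$, and put $q=(\gamma,-\gamma)/\sqrt{2k}$, padded with a zero if necessary. With $\theta=\rho^{-2}-1$, compare

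$$C_0=I+(\rho^{-1}-1)\mathbf 1\mathbf 1^\top/N\qquad\text{and}\qquad C_0+\theta qq^\top.$$

By Lemma 1 these are admissible under $\mathcal T_0$ and $\mathcal T_1$, respectively. After whitening by $C_0$, the data are $W$ and $W+\sqrt\theta qz^\top$. Condition on $\|z\|^2\le2M$, an event of probability $1-o(1)$. Averaging first over the signs gives

$$1+\chi^2=\mathbb Ee^{\theta(q^\top q')(z^\top z')}\le\mathbb Ee^{\theta^2(z^\top z')^2/2k}\le(1+o(1))(1-2\theta^2M/k)^{-1/2}.$$

For $M=\lfloor k/(20\theta^2)\rfloor$, the total variation distance is below $1/4$. Hence the two error probabilities cannot both be at most $1/4$. ∎

### F. Proof of Lemma 1

Let $P=\sum_kq_kq_k^\top$, $\Pi=I-P$, and

$$R=q_1q_1^\top+N^{-0.1}\sum_{k\ge2}k\,q_kq_k^\top.$$

The entries of $R$ lie in $[N^{-1.02}/2,\,2N^{-0.98}]$, and $|P_{ij}|\le4N^{-0.98}$.

The matrix $(\Pi_{ij}^2)$ differs from $I$ by at most $3\max_iP_{ii}$ in the $\ell_\infty$ operator norm. So there is a diagonal $D$ with $\|D\|\le4N^{-0.98}$ such that $\Pi D\Pi$ and $R$ have the same diagonal. The off-diagonal entries of $\Pi D\Pi=D-PD-DP+PDP$ are $O(N^{-1.96})$.

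Thus $A=R-\Pi D\Pi$ has zero diagonal and positive off-diagonal entries. Its eigenvalue on $q_1$ is $1$, and on $q_k$ it is $kN^{-0.1}$. All others are $O(N^{-0.98})$. This gives the required adjacency matrix.

The graph with weights $q_{1,i}A_{ij}q_{1,j}$ has degrees $q_{1,i}^2$. Its normalized adjacency matrix is $A$, and its normalized Laplacian is $I-A$. ∎

### G. Proof of Lemma 2

Put $q(x)=x+x^2/B$ and

$$R(x)=x\,E(x)\,P(q(x)),\qquad E(x)=\prod_{l=1}^{14}\Big(1-\frac{28x}l\Big),\qquad P(y)=\prod_{k=1}^n\Big(1-\frac y{k^2}\Big).$$

The zeros of $R$ are $0$, the points $l/28$, and the solutions of $q(x)=k^2$. The positive solution satisfies $x_k\ge0.6k$. If $B=\infty$, it equals $k^2$. If $B<\infty$, then $x_k\le k\sqrt B$, and the other solution is $-B-x_k$. All zeros are real and simple.

Give each zero $x$ the weight $1/R'(x)$. By Lagrange interpolation, this signed measure annihilates polynomials of degree at most $\deg R-2$, and in particular those of degree at most $n$.

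The weight at $0$ is $1$. At the points $l/28$ we have $0<q\le3/4$, so the absolute weights lie between two positive absolute constants. At a solution of $q(x)=k^2$, the product formula for the sine gives

$$|P'(k^2)|\ge\frac1{k^2}\prod_{j\ge1,\ j\ne k}\Big|1-\frac{k^2}{j^2}\Big|=\frac1{2k^2}.$$

Also $xq'(x)=k^2+x^2/B\ge k^2$. The absolute weight there is thus at most $2/|E(x)|=O(|x|^{-14})$. Since $|x|\ge0.6k$, both the total absolute weight and the absolute twelfth moment are bounded uniformly in $n$ and $B$.

The positive and negative parts have equal mass. Normalize them to obtain $\mu_1$ and $\mu_0$, respectively. Signs alternate along the zeros, so $0$ and $2/28$ belong to $\mu_1$. The change of variable $\xi=56x-1$ gives all three properties. ∎

### H. Proof of Lemma 3

Put $\Lambda=Ns^6=Ms^4$ and $G=Z^\top Z/N$. Implied constants depend only on $\kappa_0$. We first dominate the posterior by $e^{O(\Lambda)}$ times a Gaussian law whose $z_2$ component has a small mean. We then deduce the overlap bound.

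The event $\|Z^\top Z-MI\|\le N^{0.6}$ has probability $1-O(N^{-2})$. Define $\mathcal E$ as its intersection with the events (10)–(13) below.

*1) Each row is nearly Gaussian.* Given $Z$, let $p_i$ be the density of row $Y_i$, and let $q_Z$ be the density of $\mathcal N(0,(I-Z\Gamma Z^\top/N)^{-1})$. We claim that ${\rm KL}(p_i\|q_Z)=O(s^6)$.

The two laws differ only on the column space of $Z$. There $p_i$ is the law of $x=G^{1/2}f_i$ plus standard noise. Likewise $q_Z$ is the law of $x'$ plus standard noise, where

$$x'\sim\mathcal N\big(0,(I-A)^{-1}-I\big),\qquad A=G^{1/2}\Gamma G^{1/2}.$$

Split the law of $x$ according to whether $\|x\|\le1$, and use convexity of KL. The part $\|x\|>1$ contributes $O(\mathbb E[\|x\|^2;\|x\|>1])=O(s^6)$.

For the other part, bound KL by the $\chi^2$ divergence, and use $q_Z\ge\varphi/2$ and (5). Conditionally on $\|x\|\le1$, the first two moments of $x$ differ from those of $x'$ by $O(s^6)$ and $O(s^4)$. For $k\ge3$, the moment tensors have norms $O(s^3)$ and $O(s)^k\sqrt{k!}$, respectively. The series in (5) is therefore $O(s^6)$, proving the claim.

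At a point $\eta$ of this three-dimensional space, both $p_i/\varphi$ and $q_Z/\varphi$ lie in $[1/2,e^{\|\eta\|^2/2}]$. The lower bound for $p_i$ is Jensen's inequality. So the log likelihood ratios have subexponential norm $\tilde O(1)$. Bernstein's inequality gives, with probability $1-O(N^{-2})$,

$$\prod_i\frac{p_i(Y_i)}{q_Z(Y_i)}\le e^{O(\Lambda)}. \tag{10}$$

*2) A reference law.* Fix $z_0$ with $\|z_0\|^2\le2M$, and write $z=(z_1,z_2)$. On the ball $\mathcal B=\{\|z\|^2\le5M\}$ define

$$\Psi(z)=-\frac{N-1}2\big[\log\det(I-\Gamma G)+\operatorname{tr}(\Gamma G)\big].$$

There $\|G\|\le7s^2$, and the terms linear in $G$ cancel. Hence $\|\nabla\Psi\|=O(s^2\sqrt M)=O(\sqrt\Lambda)$. Extend $\Psi$ to all $z$ with the same Lipschitz constant. By Gaussian concentration, except with probability $e^{-\Lambda}$,

$$e^{-\Psi(z)}\int_{\mathcal B}e^\Psi\varphi\le e^{O(\Lambda)}. \tag{11}$$

Let $E=(Y^\top Y-(N-1)I)/N$, and define the probability density

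$$\tilde p(z,Y)\propto1_{\mathcal B}(z)\,\varphi(z)\,e^{\Psi(z)}\prod_iq_Z(Y_i)=1_{\mathcal B}(z)\,\varphi(z)\,\varphi(Y)\,e^{\operatorname{tr}(\Gamma Z^\top EZ)/2}.$$

Let $p(z,Y)$ be the true density given $z_0$. By (10) and (11), $p(z,Y)\le e^{O(\Lambda)}\tilde p(z,Y)$ on $\mathcal E$. Markov's inequality shows that the marginals satisfy

$$\tilde p(Y)\le e^\Lambda p(Y) \tag{12}$$

except with probability $e^{-\Lambda}$. Therefore $\pi\le e^{O(\Lambda)}\tilde p(\cdot\mid Y)$.

*3) The reference posterior.* With probability $1-O(N^{-2})$, Hoeffding's inequality gives $\|F\|=O(\sqrt N)$. The singular values of $Y$ are then $\sqrt N+O(\sqrt M)$, so

$$\|E\|=O(s). \tag{13}$$

The law $\tilde p(\cdot\mid Y)$ is $\mathcal N((I-H)^{-1}d,(I-H)^{-1})$ conditioned on $\mathcal B$, where

$$H=(\Gamma_{kl}E)_{k,l=1,2},\qquad d=(\Gamma_{01}Ez_0,\ 0).$$

The second block of $d$ vanishes because $\Gamma_{02}=0$. We have $\|H\|=O(s)$ and $\|d\|=O(s\sqrt M)$. The Gaussian mean is $d+H(I-H)^{-1}d$, so its $z_2$ block has norm $O(s^2\sqrt M)$. By Markov's inequality, this Gaussian gives $\mathcal B$ mass at least $1/2$.

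Consequently, for a constant $\kappa_2$, the $z_2$ marginal $\pi_2$ of $\pi$ satisfies $\pi_2\le e^{\kappa_2\Lambda}\nu$. Here $\nu$ is Gaussian, with covariance at most $2I$ and a mean of squared norm at most $\kappa_2\Lambda$.

*4) The overlap.* Let $T=32(\kappa_2+3)\Lambda$, $k=\lceil M/\Lambda\rceil$, and $\varpi=(\pi_2\otimes\pi_2)(x^\top x'>T)$. Apply Jensen's inequality twice, as in the Kővári–Sós–Turán argument [17]. This is valid for sub-probability measures and gives

$$\varpi^{k^2}\le\pi_2^{\otimes2k}\big(x_i^\top x_j'>T\text{ for all }i,j\le k\big).$$

On this event, one of the averages $k^{-1}\sum_ix_i$ and $k^{-1}\sum_jx_j'$ has norm above $\sqrt T$. Under $\nu^{\otimes k}$, such an average has covariance at most $2I/k$ and a mean of norm at most $\sqrt T/2$. Hence

$$\varpi^{k^2}\le2e^{k\kappa_2\Lambda}\Pr(\chi_M^2>kT/8)\le2^{1+M/2}e^{k\kappa_2\Lambda-kT/32}\le e^{-k\Lambda}.$$

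The same argument bounds the event $x^\top x'<-T$. Finally $\Lambda/k\ge N/(2\ell^{10})$, so $2e^{-\Lambda/k}\le e^{-\sqrt N}$. ∎
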